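# MEST: Margin Equipped Sequential Tests and the Computational Limit of Monotone Retargeting

Claude

*Autonomous unpublished manuscript*

## Abstract

Monotone retargeting ranks items by a linear score and lets every query relate score to relevance through its own monotone link. We determine how well an efficient algorithm can rank under this premise when links are Lipschitz and labels are noisy. For lists of $n$ items and any positional metric, the best regret per query achievable in polynomial time equals, up to a factor $n^{o(1)}$, the Euclidean norm of the metric's centered discount vector. For the total relevance of the top $k\le n/2$ items this is $\sqrt k$. One online algorithm attains the bound for all metrics at once, on adversarial queries, in nearly linear time per query. The lower bound assumes the worst-case quantum hardness of lattice problems and holds even for affine links. With unlimited computation the regret tends to zero at a polynomial rate, so the limit is computational.

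## 1 INTRODUCTION

Relevance labels are rarely comparable across queries. A score that marks an excellent item for one query may mark a mediocre one for another. Monotone retargeting (MR) [3] and its margin equipped version MEMR [2] therefore fit one linear score together with a separate monotone transformation for each query. Their goal is list-wise ranking quality at point-wise cost. The guarantees of MEMR concern its convex training objective, and leave open how good the resulting rankings are, or could be.

Earlier work bearing on this question is of three kinds.

(i) *Surrogate analyses.* Consistency results such as [16] minimize over all scoring functions. Perceptron bounds for ranking [6] are in terms of a comparator's surrogate loss, which does not vanish under label noise.

(ii) *Single index models.* The Isotron and its successors [11, 12] drive the error to zero in polynomial time, but need one link shared by all the data.

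(iii) *Varying links.* Rank estimators for panel data [1, 14] allow a link per individual, but maximize discontinuous criteria with no efficiency guarantee. The closest efficient method is that of Diakonikolas, Kontonis, Tzamos and Zarifis [10], whose expected rewards are ordered by a linear score. It works even with bandit feedback. However, it needs a gap between every two expected rewards, and it guarantees an advantage over a random choice rather than closeness to the best ranking.

In this paper we find the limit of efficient learning with query-specific links. Let $\|c\|_\circ$ be the norm of the centered discount vector $c$ of a metric.

(i) We give an online algorithm, MEST, whose regret per query is $O(\|c\|_\circ\log^{3/2}n)$ after polynomially many queries, for every $c$ simultaneously and any fixed Lipschitz constant (Theorem 1).

(ii) We show that for every $c$ and every fixed $\delta>0$, regret $n^{-\delta}\|c\|_\circ$ is out of reach in polynomial time under a standard lattice assumption (Theorem 2).

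(iii) We observe that polynomially many queries would suffice for that regret if computation were free (Proposition 1).

The quantity $\|c\|_\circ$ is twice the standard deviation of the centered metric on one list of fair coin labels. So an efficient learner can optimize a metric down to the noise level of a *single* query, and no polynomial number of queries takes it substantially further.

The upper bound does not follow from estimating the links. Even with known scores, $n$ labels determine a monotone Lipschitz link only to accuracy $n^{-1/3}$. For the top half of the list this would give a bound of $n^{2/3}$, whereas we obtain $\sqrt n\log n$.

Several ingredients are borrowed. Dividing an update by the current margin comes from work on Massart noise [5, 7, 10]. Our weights are Shiryaev–Roberts statistics from change-point detection [17, 18]. The lower bound hides a polynomial threshold in a periodic Gaussian distribution, following [8, 9, 15], and matches moments of mixtures in the manner of [13]. The new steps are the use of sequential statistics to certify ranking regret and a reduction that simulates an entire list of labels.

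Our **notation** is as follows. Transposition is $\dagger$, $\|\cdot\|$ is the Euclidean norm, and $x_+=\max(x,0)$. We write $k_*=\min(k,n-k)$ and $\mathrm{TV}(\mu)=\sum_j|\mu_{j+1}-\mu_j|$. The mean of $z$ over an index set $I$ is $\bar z_I$. Logarithms are natural, $n\ge2$, and $C$ denotes absolute constants.

## 2 BACKGROUND

**The Retargeting Model:** We read formulation (1) of [2] as a statistical model. An unknown $w^*$ lies in the unit ball of $\mathbb R^d$, and $L\ge1$ is given. A query consists of feature vectors $a_1,\dots,a_n$ in the unit ball, which form the rows of $A$, and a nondecreasing $L$-Lipschitz link $u:[-1,1]\to[0,1]$. Given the query, the labels $y_j\in[0,1]$ are independent with means
$$\mu_j=u(\langle w^*,a_j\rangle).$$
The learner sees $A$, outputs a permutation, and then sees $y$. It never sees $u$. In the online setting an adversary chooses each query knowing the past. In the batch setting queries are i.i.d.

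The algorithm uses the link only through the inequality
$$(\mu_i-\mu_j)\langle w^*,a_i-a_j\rangle\ge(\mu_i-\mu_j)^2/L.\tag{1}$$
Margins are a special case. If items of different expected relevance have scores at least $\gamma$ apart, then every monotone link satisfies (1) with $L=1/\gamma$.

**Positional Metrics:** For discounts $c_1\ge\dots\ge c_n$ with mean $\bar c$, put $\|c\|_\circ=\|c-\bar c\mathbf 1\|$ and
$$\mathrm{Reg}_c(\pi,\mu)=\max_\sigma\sum_jc_j\mu_{\sigma(j)}-\sum_jc_j\mu_{\pi(j)}.$$
Sorting by $Aw^*$ has zero regret. The family includes discounted cumulative gain, its truncations, and precision at $k$. For precision at $k\le n/2$ we have $\|c\|_\circ\asymp k^{-1/2}$.

Write $\mathrm{Reg}_k$ when $c$ is the indicator of the first $k$ positions, so that $\mathrm{Reg}_k\le k_*$. Summation by parts gives
$$\mathrm{Reg}_c=\sum_{k<n}(c_k-c_{k+1})\mathrm{Reg}_k.\tag{2}$$
Summation by parts and Cauchy–Schwarz give
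$$\sum_{k<n}(c_k-c_{k+1})\sqrt{k_*}=\sum_{j=1}^n(c_j-\bar c)\big(\sqrt{j_*}-\sqrt{(j-1)_*}\big)\le\|c\|_\circ\sqrt{2+2\log n}.\tag{3}$$

**Unlimited Computation:** A standard argument shows that there is no statistical obstacle.

**Proposition 1.** *On $T$ i.i.d. queries, the linear ranker that maximizes the empirical metric has expected regret at most $C\|c\|_\circ\sqrt{nd\log(nT)/T}$.*

*Proof.* Break ties by index. Centering $c$ changes neither the maximizer nor the regret, and the centered metric is bounded by $\sqrt n\|c\|_\circ$. The rankings of the $T$ lists are determined by the signs of at most $n^2T$ linear forms in $w$. These take at most $(Cn^2T)^d$ patterns. Symmetrization and the finite class bound give the stated uniform deviation, and $w^*$ has zero regret. □

## 3 FORMULATION

The algorithm takes perceptron-like steps on weighted pairs of items, and the work lies in choosing the weights. Section 3.1 shows which weights move $w$ towards $w^*$. Sections 3.2 to 3.4 construct weights whose progress is at least the ranking regret, less about $\sqrt{k_*}$. Section 3.5 combines all cutoffs $k$.

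Until Section 3.5, fix a query and a vector $w$ in the unit ball. Number the items so that $s=Aw$ satisfies $s_1\ge\dots\ge s_n$. Write $\mathrm{Reg}_k(\mu)$ for the regret of this order, and set
$$\tau=\frac1{Ln^{3/2}},\qquad \ell=12\log n,\qquad\Lambda=\ell^2+\sqrt L,\qquad\Psi=1+\frac{\mathrm{TV}(\mu)^2}{L}.$$
Note that $\ell\ge8$ and $\mathrm{TV}(\mu)\le\sqrt L\,\Psi/2\le\Lambda\Psi/2$.

### 3.1 Tests and Margins

A **test** is an array of weights $W_{ij}\ge0$, $i<j$, computed from the labels and private coins. We require that, for each outcome of the coins, $W_{ij}$ does not depend on $y_i$ or $y_j$. Nonnegative combinations of tests are tests. Put $|W|=\sum W_{ij}$ and
$$G(W)=\mathbb E\sum_{i<j}W_{ij}(\mu_j-\mu_i),\qquad\hat G(W)=\sum_{i<j}W_{ij}(y_j-y_i),$$
$$g(W)=\sum_{i<j}W_{ij}\frac{(y_i-y_j)(a_i-a_j)}{s_i-s_j+\tau}.$$
The *gain* $G$ rewards weight on inverted pairs and charges for weight on correct ones. By independence, $\mathbb E\hat G(W)=G(W)$. The margin $\tau$ ensures $\|g(W)\|\le2|W|/\tau$. Let $W^0$ be the test with weight 1 on each adjacent pair.

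**Lemma 1.** *Every test satisfies $\mathbb E\langle g(W),w^*-w\rangle\ge G(W)-\frac{L\tau}2\mathbb E|W|$. Moreover,*
$$\mathbb E\langle g(W^0),w^*-w\rangle\ge\frac{\mathrm{TV}(\mu)^2}{6L}-2.$$

*Proof.* Let $\Delta=\mu_j-\mu_i$ and $h=s_i-s_j\ge0$. By independence and (1), the pair $(i,j)$ contributes at least $\mathbb EW_{ij}$ times
$$\frac{\Delta^2/L+\Delta h}{h+\tau}=\Delta+\frac{\Delta^2/L-\Delta\tau}{h+\tau}\ge\Delta+\frac{\Delta^2}{2L(h+\tau)}-\frac{L\tau}2.$$
Here we used $\Delta\tau\le\Delta^2/(2L)+L\tau^2/2$. This proves the first claim.

Over adjacent pairs, $\sum\Delta\ge-1$ and $\sum(h+\tau)\le3$, and also $nL\tau\le1$. Cauchy–Schwarz gives $\sum\Delta^2/(h+\tau)\ge\mathrm{TV}(\mu)^2/3$, which proves the second claim. □

**Summary:** It remains to find a test whose gain dominates the regret. Errors proportional to $\Psi$ are affordable, because $W^0$ pays for them.

### 3.2 A Sequential Inequality

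Items that belong near the top may be scattered through a long list, each too faint to be detected. The following recursion collects their total excess without locating them.

**Lemma 2.** *Let $0<\lambda\le1/4$ and $x_1,\dots,x_M\in[-1,1]$. Define $r_{M+1}=1$ and $r_j=1+(1+\lambda x_j)r_{j+1}$. Then*
$$\sum_{j=1}^Mx_j(r_j-r_{j+1})\ge\sum_{j=1}^M(x_j)_+-\frac{\log r_1}\lambda.$$

*Proof.* All $r_j\ge1$. Put $v_j=r_j-r_{j+1}=1+\lambda x_jr_{j+1}$ and $t_j=v_j/r_{j+1}\ge-1/4$. For $t\ge-1/4$ we have $t\le\log(1+t)+\frac34t^2$. Since $t_j^2\le v_j^2/r_{j+1}$,
$$\lambda x_jv_j=\frac{v_j^2}{r_{j+1}}-t_j\ge\frac{v_j^2}{4r_{j+1}}-\log\frac{r_j}{r_{j+1}}.$$
Finally $v_j^2\ge4\lambda(x_j)_+r_{j+1}$, because $(1+a)^2\ge4a_+$. Summing over $j$ completes the proof. □

**Summary:** The loss is only logarithmic in $r_1$. The recursion is also multilinear, so running it on independent noisy labels gives unbiased estimates of the $r_j$.

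### 3.3 Testing Against a Pivot

Group the items into $m=\lfloor n/2\rfloor$ couples $(2i-1,2i)$. In each couple, a fair coin names one item the *pilot* and the other the *worker*. Let $z_i$ be the pilot's label, $Y_i$ the worker's label, and $\nu_i$ the worker's mean. Weights will be placed only on pairs of workers.

Let $\mathcal F$ be generated by these coins and the pilot labels. Given $\mathcal F$, the $Y_i$ are independent with means $\nu_i$. Unconditionally, the variables $z_i-\nu_i$ are independent, centered and in $[-1,1]$. The same holds for the variables $Y_i-z_i$.

Let $\mathcal E\in\mathcal F$ be the event that $|\sum_{J}(z_i-\nu_i)|\le\sqrt{\ell|J|}$ for every interval $J$ of couples. Hoeffding's inequality and a union bound give $\Pr(\mathcal E^c)\le n^{-4}$.

A **pivot** is a fixed interval $I$ of $N$ couples. Set
$$\epsilon=\sqrt{\Lambda/N},\qquad b=\ell/\epsilon,\qquad\lambda=1/(2b),\qquad\theta=\bar z_I+5\epsilon.$$
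Then $\lambda\le\epsilon$ and $1/(\lambda\epsilon)\le N/4$. On $\mathcal E$, for every interval $J$,
$$\Big|\sum_J(z_i-\nu_i)\Big|\le\epsilon|J|+b,\qquad\text{and}\qquad\bar\nu_I+4\epsilon\le\theta\le\bar\nu_I+6\epsilon.\tag{4}$$

The test $W^{I,+}$ is defined by the first of the following cases that applies.

* **(a)** If $\theta>1$ or no couple follows $I$, all weights are zero. In the remaining cases $\epsilon\le1/5$.
* **(b)** Suppose some interval $J$ after $I$ has $\sum_J(z_j-\theta+2\epsilon)>b$. Take the first $J$ that maximizes this sum. Put weight $N/\epsilon$ on a uniformly random pair in $I\times J$.
* **(c)** Otherwise, number the couples after $I$ as $1,\dots,M$, and let $0$ denote a uniformly random couple of $I$. Compute
$$R_{M+1}=1,\qquad R_j=1+\big(1+\lambda(Y_j-\theta)\big)R_{j+1}.$$
For $1\le j\le M$, put weight $R_{j+1}$ on the pair $(j-1,j)$.

This is a test, since $R_{j+1}$ is positive and involves only pilot labels and $Y_{j+1},\dots,Y_M$.

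Reversing the order of the couples and replacing every label $y$ by $1-y$ preserves gains. Applying the construction after this change defines a test $W^{I,-}$. Put
$$V_I^+=\min\Big\{N,\sum_{j\text{ after }I}(\nu_j-\bar\nu_I-6\epsilon)_+\Big\},\qquad V_I^-=\min\Big\{N,\sum_{i\text{ before }I}(\bar\nu_I-6\epsilon-\nu_i)_+\Big\}.$$

**Lemma 3.** *$G(W^{I,\pm})\ge\mathbb EV_I^\pm-3\sqrt{\Lambda N}\,\Psi$, and $\mathbb E|W^{I,\pm}|^2\le(2nN)^2$.*

*Proof.* By symmetry it suffices to treat $W=W^{I,+}$.

*Size.* Unrolling the recursion gives
$$R_j=1+\sum_{J}\prod_{i\in J}\big(1+\lambda(Y_i-\theta)\big),$$
where $J$ ranges over the intervals starting at $j$. In case (c) the condition of (b) fails, so each product is at most
$$\exp\Big(\tfrac12-2\lambda\epsilon|J|+\lambda\sum_J(Y_i-z_i)\Big).$$
By Hoeffding's lemma, this variable has unconditional $L^2$ norm at most
$$\exp\big(\tfrac12-2\lambda\epsilon|J|+\lambda^2|J|\big)\le\exp\big(\tfrac12-\lambda\epsilon|J|\big).$$
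Hence $R_j$ times the indicator of case (c) has $L^2$ norm at most $1+\sqrt e/(\lambda\epsilon)\le2N$. So $|W|$ has $L^2$ norm at most $N/\epsilon+2Nm\le2nN$.

*Gain.* We claim that on $\mathcal E$ the gain conditional on $\mathcal F$ is at least
$$V_I^+-\big(\Lambda+3\,\mathrm{TV}(\mu)\big)/\epsilon.\tag{5}$$

In case (a), $V_I^+=0$ by (4).

In case (b), (4) gives $\bar\nu_J>\theta-3\epsilon\ge\bar\nu_I+\epsilon$. The conditional gain $(N/\epsilon)(\bar\nu_J-\bar\nu_I)$ is therefore at least $N$.

In case (c), let $x_0=\bar\nu_I-\theta\le0$ and $x_j=\nu_j-\theta$ for $j\ge1$. Then $\mathbb E[R_j\mid\mathcal F]$ is the number $r_j$ of Lemma 2. With $v_j=r_j-r_{j+1}$, the conditional gain is
$$\sum_{j=1}^Mr_{j+1}(x_j-x_{j-1})=x_M-r_1x_0+\sum_{j=1}^Mv_jx_j-\sum_{j=1}^Mv_j(x_j-x_{j-1}).\tag{6}$$
By (4) and the failure of (b), $\sum_Jx_j\le2b-\epsilon|J|$ for every interval $J$ after $I$. Unrolling the recursion therefore gives $r_j\le1+e/(\lambda\epsilon)\le n$. Consequently
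$$|v_j|\le1+\lambda r_{j+1}\le1+\lambda+e/\epsilon\le3/\epsilon.$$
Also $\sum_j|x_j-x_{j-1}|\le\mathrm{TV}(\nu)\le\mathrm{TV}(\mu)$. By Lemma 2, (6) is at least
$$\sum_{j\ge1}(x_j)_+-1-\frac{\log n}\lambda-\frac{3\,\mathrm{TV}(\mu)}\epsilon.$$
The sum is at least $V_I^+$ by (4), and $1+\lambda^{-1}\log n=1+\ell^2/(6\epsilon)\le\Lambda/\epsilon$. This proves (5).

Outside $\mathcal E$, Cauchy–Schwarz gives $\mathbb E[|W|;\mathcal E^c]\le2nN/n^2\le1$. Also $\mathbb E[V_I^+;\mathcal E^c]\le1$. The lemma follows because
$$\frac{\Lambda+3\,\mathrm{TV}(\mu)}\epsilon+2\le\sqrt{\Lambda N}\Big(1+\frac32\Psi\Big)+2\le3\sqrt{\Lambda N}\,\Psi.\qquad\square$$

**Summary:** A pivot of length $N$ accounts for the items on the wrong side of it at a cost of about $\sqrt N$, however long the rest of the list is.

### 3.4 From Pivots to Cutoffs

**Proposition 2.** *Let $C_1=600$. For each $1\le k<n$ there is a test $W^k$, computable in time $O(n\log n)$, with*
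$$G(W^k)\ge\frac{\mathrm{Reg}_k(\mu)}{\sqrt{\Lambda k_*}}-C_1\Psi,\qquad\mathbb E|W^k|^2\le64n^3.$$

*Proof.* If $k_*\le\Lambda$, take $W^k=0$ and use $\mathrm{Reg}_k\le k_*$. Otherwise let $k'=\lfloor k/2\rfloor$ and $k'_*=\min(k',m-k')$, so that $1\le k'_*\le k_*$.

*Passing to workers.* The sum of the $k$ largest entries of $\mu$ is $\min_{t\in[0,1]}[kt+\sum_j(\mu_j-t)_+]$. Hence
$$\mathrm{Reg}_k(\mu)=\min_{t\in[0,1]}\Big[\sum_{i\le k}(t-\mu_i)_++\sum_{j>k}(\mu_j-t)_+\Big].$$
Insert the $t$ that is optimal in the same formula for $\mathrm{Reg}_{k'}(\nu)$. Item $k$ when $k$ is odd, and item $n$ when $n$ is odd, contribute at most 1 each. Every other worker contributes its own term of $\mathrm{Reg}_{k'}(\nu)$. Every other pilot contributes at most its worker's term plus $|\mu_{2i-1}-\mu_{2i}|$. Thus
$$\mathrm{Reg}_k(\mu)\le2\,\mathrm{Reg}_{k'}(\nu)+\mathrm{TV}(\mu)+2.\tag{7}$$

*Choosing pivots.* Take as pivots the intervals $(k'-N,k']$ and $(k',k'+N]$, for all powers of two $1\le N\le k'_*$. Then $\sum_I|I|\le4k_*$ and $\sum_I\sqrt{|I|}\le7\sqrt{k_*}$.

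Match the workers wrongly included in the top $k'$ with those wrongly excluded. This writes $\mathrm{Reg}_{k'}(\nu)=\sum(\nu_j-\nu_i)$ over at most $k'_*$ disjoint pairs $i\le k'<j$.

For such a pair let $D=\max(k'-i,\,j-k'-1)$. At most one pair has $D=0$. For any other pair, let $N$ be the largest power of two not exceeding $\min(D,k'_*)$. One of the two pivots of length $N$ lies strictly between $i$ and $j$, and we assign the pair to such a pivot.

A pivot of length $N$ receives at most $2N$ pairs. Indeed, either $k'_*<2N$, or all its pairs have $k'-i<2N$. Each pair assigned to $I$ satisfies
$$\nu_j-\nu_i\le12\epsilon+(\nu_j-\bar\nu_I-6\epsilon)_++(\bar\nu_I-6\epsilon-\nu_i)_+,$$
and each positive part is at most 1. Therefore
$$\mathrm{Reg}_{k'}(\nu)\le1+\sum_I\big(24\sqrt{\Lambda|I|}+2V_I^++2V_I^-\big).$$
Since $k_*>\Lambda$, we have $\mathrm{TV}(\mu)+4\le2\sqrt{\Lambda k_*}\Psi$. Together with (7), this gives
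$$\mathrm{Reg}_k(\mu)\le4\sum_I(V_I^++V_I^-)+338\sqrt{\Lambda k_*}\,\Psi.$$

*The test.* Define
$$W^k=\frac4{\sqrt{\Lambda k_*}}\sum_I(W^{I,+}+W^{I,-}).$$
Lemma 3 gives the gain bound with constant $338+168\le C_1$. It also bounds the $L^2$ norm of $|W^k|$ by $64n\sqrt{k_*/\Lambda}\le8n^{3/2}$. There are $O(\log n)$ pivots, and each needs one maximum-sum interval scan and one recursion per direction. □

### 3.5 Online Algorithm

MEST maintains $w$ and a distribution $q$ over the cutoffs $1,\dots,n-1$. The distribution moves towards the cutoffs whose tests show the largest gain. Let $\mathbf e_k$ denote the $k$th coordinate vector.

> Start with $w_1=0$ and $q_1$ uniform. Let $\eta=1/(Ln^3\sqrt T)$. In round $t$:
>
> 1. Output the order $\pi_t$ of $A_tw_t$ and observe the labels.
> 2. Draw a cutoff $K$ from $q_t$ and a cutoff $U$ uniformly.
> 3. Set $g_t=g(W^K)+6C_1\,g(W^0)$ and $f_t=(n-1)\hat G(W^U)\,\mathbf e_U$.
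> 4. Let $w_{t+1}$ be the projection of $w_t+\eta g_t$ on the unit ball, and $q_{t+1}$ the projection of $q_t+\eta f_t$ on the simplex.

Figure 1: Updates of MEST

**Theorem 1.** *MEST takes time $O(nd+n\log n)$ per query. Against any adversary, and for every $k$,*
$$\frac1T\,\mathbb E\sum_{t=1}^T\mathrm{Reg}_k(\pi_t,\mu_t)\le C\,(\log n+L^{1/4})\sqrt{k_*}\,\Big(1+\frac{Ln^3}{\sqrt T}\Big).$$
*Consequently, if $T\ge L^2n^6$, then for every positional metric $c$,*
$$\frac1T\,\mathbb E\sum_{t=1}^T\mathrm{Reg}_c(\pi_t,\mu_t)\le C\,(\log n+L^{1/4})\sqrt{\log n}\;\|c\|_\circ.$$

*Proof.* The vector $g_t$ is $A_t^\dagger$ times a vector assembled from $O(n\log n)$ weighted pairs. This gives the running time.

Fix $k$. As in [19], expand the squared distance from $(w_t,q_t)$ to $(w^*,\mathbf e_k)$, which is initially at most 3. Projections do not increase it, so
$$\sum_t\big[\langle g_t,w^*-w_t\rangle+\langle f_t,\mathbf e_k-q_t\rangle\big]\le\frac3{2\eta}+\frac\eta2\sum_t(\|g_t\|^2+\|f_t\|^2).\tag{8}$$
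By Proposition 2, $\mathbb E\|g_t\|^2\le CL^2n^6$ and $\mathbb E\|f_t\|^2\le64n^5$. The right side of (8) thus has expectation at most $CLn^3\sqrt T$.

Now condition on the past and on query $t$. Lemma 1 and the unbiasedness of $\hat G$ give
$$\mathbb E\langle g_t,w^*-w_t\rangle\ge\sum_jq_{t,j}G(W^j)-4+C_1\frac{\mathrm{TV}(\mu_t)^2}L-12C_1,$$
$$\mathbb E\langle f_t,\mathbf e_k-q_t\rangle=G(W^k)-\sum_jq_{t,j}G(W^j).$$
Add these and apply Proposition 2. The total variation terms cancel, and the sum is at least
$$\frac{\mathrm{Reg}_k(\pi_t,\mu_t)}{\sqrt{\Lambda k_*}}-14C_1.$$
Taking expectations in (8) proves the first bound. The second follows from (2) and (3). □

**Summary:** One sequence of linear rankers serves all metrics, and the bound does not depend on $d$. In the batch setting, a uniformly random iterate has the same expected regret.

## 4 HARDNESS

We use the continuous learning with errors problem $\mathrm{CLWE}_p$. A uniformly random unit vector $v\in\mathbb R^p$ is hidden. We receive independent samples $(x,\vartheta)$ with $x\sim N(0,I_p)$, and must distinguish two cases.

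* *Planted:* $\vartheta=\sqrt p\langle v,x\rangle+\xi\bmod1$, with $\xi\sim N(0,p^{-4})$.
* *Null:* $\vartheta$ is uniform modulo 1 and independent of $x$.

Bruna, Regev, Song and Tang [4] proved that a polynomial-time distinguisher with inverse polynomial advantage yields a polynomial-time quantum algorithm approximating the worst-case lattice problems GapSVP and SIVP within polynomial factors. In their normalization the theorem requires frequency at least $2\sqrt p$ and a polynomial ratio of frequency to noise. Our frequency is $\sqrt{2\pi p}$ and our noise is $\sqrt{2\pi}\,p^{-2}$.

**Theorem 2.** *Let $p$ exceed an absolute constant, let $T\le2^{p/2}$, and let $c$ be any nonconstant discount vector of any length $n$. Consider query distributions in dimension $d=p^2+1$ with binary labels and affine links of slope in $[0,1/2]$. Suppose that on every such distribution, a learner given $T$ queries outputs a ranking rule with expected regret at most $p^{-8}\|c\|_\circ$. The rule may be randomized and nonlinear.*

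*Then $\mathrm{CLWE}_p$ can be distinguished with advantage $1/(20\sqrt p)$, using one run of the learner, one evaluation of its rule, and $\mathrm{poly}(n,p,T)$ further time.*

We first construct features that hide a region in which the correct order is reversed. We then construct labels that can be sampled without knowing the region.

### 4.1 Features

Let $\omega=1/(48p)$ and $\rho=1-8\omega$. Write $|\cdot|_{\mathbb T}$ for the distance to the nearest integer. Define two distributions by rejection sampling.

* $\mathcal D_-$: accept a sample if $|\vartheta|_{\mathbb T}\le\omega$, and output $x$.
* $\mathcal D_+$: if $|\vartheta|_{\mathbb T}\ge5\omega$, accept with probability $\exp(-\frac12(\rho^{-2}-1)\|x\|^2)$, and output $x/\rho$.

In the null case both are $N(0,I_p)$. In either case the acceptance probabilities are $\Omega(1/p)$, since $\rho^p\ge5/6$ and a wide Gaussian is nearly uniform modulo 1.

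We allow $p^3$ attempts per draw. In the analysis we ignore failed draws and condition every $\xi$ on $|\xi|\le\omega$. Over $T+1$ draws, this changes probabilities by $e^{-\Omega(p^2)}$.

In the planted case let $\zeta=\sqrt p\langle v,x\rangle$ and $H=\{x:|\zeta|<4\omega\}$. Call $x$ *typical* if $\|x\|\le3\sqrt p$. Let $f_\pm$ be the densities of $\mathcal D_\pm$ relative to $N(0,I_p)$.

**Lemma 4.** *In the planted case:*

1. *On $H$ we have $f_+=0$, and $f_->0$ only where $|\zeta|\le2\omega$.*
2. *At typical points outside $H$ we have $\omega f_-\le f_+$.*
3. *$\mathcal D_-(H)\ge1/(6\sqrt p)$, and atypical points have probability at most $e^{-2p}/\omega$ under both distributions.*

*Proof.* The Gaussian acceptance factor turns $N(0,I_p)$ into $N(0,\rho^2I_p)$. Hence
$$f_-(x)=\frac{\Pr_\xi(|\zeta+\xi|_{\mathbb T}\le\omega)}{Z_-},\qquad f_+(x)=\frac{\Pr_\xi(|\rho\zeta+\xi|_{\mathbb T}\ge5\omega)}{Z_+}.$$
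For Gaussian $x$ and large $p$, both phases have density in $[1/2,2]$ modulo 1. So $\omega\le Z_-\le4\omega$ and $1/2\le Z_+\le1$.

If $f_-(x)>0$, then $|\zeta-j|\le2\omega$ for some integer $j$. On $H$ this forces $j=0$. Also $|\rho\zeta+\xi|<5\omega$ throughout $H$. This proves part 1.

At a typical point outside $H$ with $f_->0$, we have $1\le|j|\le3p$. Hence $|\rho j|_{\mathbb T}=8\omega|j|\ge8\omega$. It follows that $|\rho\zeta+\xi|_{\mathbb T}\ge5\omega$ for every $\xi$, and so $f_+\ge1\ge\omega f_-$. This proves part 2.

Under $N(0,I_p)$, the density of $\zeta$ on $[-2\omega,2\omega]$ is at least $1/(3\sqrt p)$. Therefore
$$\mathcal D_-(H)\ge\Pr(|\zeta+\xi|\le\omega)/Z_-\ge1/(6\sqrt p).$$
Finally, atypical points have Gaussian measure at most $e^{-2p}$, and $f_\pm\le1/\omega$. □

Let $\hat c=(c-\bar c\mathbf 1)/\|c\|_\circ$. The list attached to $x$ and the hidden parameter are
$$a_j=\hat c_j\,\frac{(xx^\dagger,1)}{\sqrt{\|x\|^4+1}},\qquad w^*=\frac12\Big(vv^\dagger,-\frac{10\omega^2}p\Big).$$
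All these vectors lie in the unit ball, and
$$\langle w^*,a_j\rangle=\hat c_jS(x),\qquad S(x)=\frac{\zeta^2-10\omega^2}{2p\sqrt{\|x\|^4+1}}.$$
Put $\delta_0=\omega^2/(4p^2)$. By Lemma 4, every typical $x$ with $f_+(x)+f_-(x)>0$ satisfies
$$S(x)\le-\delta_0\ \text{ if }x\in H,\qquad S(x)\ge\delta_0\ \text{ if }x\notin H.\tag{9}$$

### 4.2 Labels

Let $P_\delta$ be the law of independent binary labels with means $(1+\delta\hat c_j)/2$. Whenever $\delta/S(x)\in[0,1]$, this is the retargeting model with the affine link
$$u(t)=\tfrac12\big(1+t\delta/S(x)\big).\tag{10}$$
The next lemma shows that a slightly reversed list is almost a bounded signed combination of correctly ordered lists.

**Lemma 5.** *Let $\delta_1=\delta_0/(1+8p^2)$. There are explicit $t_0,\dots,t_p\in[\delta_1,\delta_0]$ and reals $\alpha_i$ with $\sum\alpha_i=1$ and $\sum|\alpha_i|\le2$ such that*
$$\Big\|P_{-\delta_1}-\sum_i\alpha_iP_{t_i}\Big\|_1\le3\cdot2^{-p}.$$

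*Proof.* Map $[\delta_1,\delta_0]$ affinely onto $[-1,1]$. Then $-\delta_1$ maps to $-1-1/(2p^2)$. Let the $t_i$ correspond to the $p+1$ extremal points of the Chebyshev polynomial $\mathsf T_p$, and let $\alpha_i$ be the Lagrange weights for evaluation at $-\delta_1$. These weights alternate in sign, as do the extremal values. Hence
$$\sum_i|\alpha_i|=\mathsf T_p\Big(1+\frac1{2p^2}\Big)\le\mathsf T_p\big(\cosh\tfrac1p\big)=\cosh1<2.$$

The density of $P_\delta$ relative to $P_0$ is $\prod_j(1+\delta\hat c_j(2y_j-1))$. Its coefficient of $\delta^i$ has squared $L^2(P_0)$ norm $\sum_{|B|=i}\prod_{j\in B}\hat c_j^2\le1$. So for $|\delta|\le1/2$, the terms of degree above $p$ have total $L^1$ norm at most $2^{-p}$. Interpolation reproduces the remaining terms exactly. □

### 4.3 The Reduction

*Proof of Theorem 2.* Let $\beta=\omega/4$ and $Q=\sum_i|\alpha_i|P_{t_i}/\sum_i|\alpha_i|$. Simulate a query as follows. With probability $\beta$, draw $x\sim\mathcal D_-$ and $y\sim P_{-\delta_1}$. Otherwise draw $x\sim\mathcal D_+$ and $y\sim Q$. This requires no knowledge of $v$.

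*The planted simulation is close to the model.* Fix $v$. Keep the law of $x$, and modify the conditional law of the labels as follows.

* At atypical $x$, use $P_0$, which corresponds to a constant link.
* At typical $x\in H$, the law is $P_{-\delta_1}$ by Lemma 4, and we keep it.
* At typical $x\notin H$, the law is $(1-\kappa)Q+\kappa P_{-\delta_1}$, where by Lemma 4
$$\frac\kappa{1-\kappa}=\frac{\beta f_-}{(1-\beta)f_+}\le\frac12.$$
Replace $P_{-\delta_1}$ by $\sum\alpha_iP_{t_i}$. The coefficient of $P_{t_i}$ is then at least $|\alpha_i|((1-\kappa)/2-\kappa)\ge0$. So the result is a probability mixture of the $P_{t_i}$.

By (9) and (10), the modified law comes from a query distribution of the kind in the theorem. By Lemmas 4 and 5, it is within $O(2^{-p})$ of the simulated law in total variation. For $T$ queries the distance is $O(2^{-p/2})$.

*Low regret reveals $H$.* The function $\pi\mapsto\sum_jc_j\hat c_{\pi(j)}$ has maximum $\|c\|_\circ$ and mean zero. Its range therefore has length at least $\|c\|_\circ$. Rescale it affinely to a function $F(\pi)$ with minimum 0 and maximum 1. Under $P_\delta$, the regret of $\pi$ is at least
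$$\tfrac12\delta\|c\|_\circ(1-F(\pi))\ \text{ if }\delta>0,\qquad\tfrac12|\delta|\,\|c\|_\circ F(\pi)\ \text{ if }\delta<0.$$
Train the learner on the modified distribution, and evaluate $F$ at its ranking of a fresh list. The assumed regret bound gives
$$(1-\beta)\,\mathbb E_{\mathcal D_+}[1-F;\text{ typical}]+\beta\,\mathbb E_{\mathcal D_-}[F;\,H,\text{ typical}]\le2p^{-8}/\delta_1.$$
Since $\beta\delta_1=\Theta(p^{-7})$, both expectations are $O(1/p)$. By Lemma 4,
$$\mathbb E_{\mathcal D_+}F-\mathbb E_{\mathcal D_-}F\ge\frac1{6\sqrt p}-O(1/p).\tag{11}$$
The same bound holds when the learner is trained on simulated queries, by the total variation estimate above.

*The distinguisher.* Train on $T$ simulated queries. Choose a sign uniformly, draw a fresh $x$ from the corresponding $\mathcal D_\pm$, and rank its list. Accept with probability $F$ if the sign is $+$, and with probability $1-F$ otherwise. The acceptance probability is
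$$\tfrac12+\tfrac12\big(\mathbb E_{\mathcal D_+}F-\mathbb E_{\mathcal D_-}F\big).$$
In the null case $\mathcal D_+=\mathcal D_-$, so this equals $1/2$. In the planted case, (11) gives the stated advantage for large $p$. □

**Corollary 1.** *Assume that no polynomial-time algorithm distinguishes $\mathrm{CLWE}_p$ with inverse polynomial advantage. Fix $L\ge1$, $\delta\in(0,1)$, and any efficiently computable sequence of nonconstant discount vectors, one for each $n$. Then expected regret $O(\|c\|_\circ\log^{3/2}n)$ is achievable in time $\mathrm{poly}(n,d)$, and expected regret $n^{-\delta}\|c\|_\circ$ is not.*

*If $\mathrm{CLWE}_p$ requires time $2^{p^a}$ for some $a\in(0,1)$, then regret $\|c\|_\circ/(\log n)^{16/a}$ is not achievable in polynomial time either.*

*Proof.* The upper bound is Theorem 1. For the lower bounds, apply Theorem 2 with $p=\lfloor n^{\delta/8}\rfloor$ and with $p=\lfloor(\log n)^{2/a}\rfloor$, respectively. □

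## 5 CONCLUSION

With one link shared by all queries, efficient learners can drive the error to zero. With a link per query, their regret stops at $\|c\|_\circ$ up to subpolynomial factors, although the data contain enough information to go further. An unknown slope per query already forces this limit, and arbitrary monotone Lipschitz links cost essentially nothing more. The limit is reached by a linear ranker whose update takes one sort, logarithmically many scans and two matrix-vector products.

The result identifies what polynomial time can achieve, and we have not tuned it for practice. The constants and the $L^2n^6$ queries of Theorem 1 are large, and the upper bound is informative only for cutoffs beyond order $\log^2n$. The optimal number of queries, the optimal dependence on $L$, and the case of dependent labels within a list remain open.
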